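# ON THE LOCAL CONVERGENCE OF INVERSION-FREE LEVENBERG–MARQUARDT-TYPE METHODS IN REDUCIBLE SMALL DIVISOR PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study an equation $F(x)=0$ between Hilbert spaces $H_1,H_2$ whose derivative at the solution $x^*$ need have neither a bounded inverse nor a closed range. The principal example is the equation for an invariant torus, where the obstruction comes from small divisors. The method is that of Vaarmann [1]:

$$M_k=[F'(x_k)]^*F'(x_k)+\alpha_kI,\qquad x_{k+1}=x_k-D_k[F'(x_k)]^*F(x_k), \tag{1}$$

$$D_{k+1}=D_k\sum_{i=0}^{q-1}(I-M_{k+1}D_k)^i,\qquad q\geqslant2,\quad k=0,1,\ldots \tag{2}$$

Each step uses a fixed number of operator products and solves no linear equation.

Successive approximation of the inverse derivative goes back to Ulm [2]. Moser [3] proposed an iteration of this kind in connection with small divisors, and Hald [4] proved quadratic convergence of a variant and tried it on such a problem. The convergence theorems known to us for these iterations [2–5] require a bounded inverse. In [1] the range is closed, and the proof of quadratic convergence keeps the $D_k$ uniformly bounded. Ramm and Smirnova [6] treat a regularized continuous analogue for ill-posed equations under a source condition. The Newton methods of KAM theory [7, 8] converge rapidly, but they apply an exact or approximate inverse, and so divide by the small divisors, at every step.

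We prove that (1)–(2), started from a scalar operator $D_0$, overcomes small divisors with no smoothing or truncation, and even with $\alpha_k=0$. The problem is assumed analytic, $x_0$ is close to $x^*$ in an analytic norm, and $F'(x^*)$ is injective with a loss of $\tau$ derivatives and has the reducibility property (12) below. Then the error is at most $\exp(-cp^k)$, where

$$p=\min\{2,\ q^{1/(2\tau+1)}\}. \tag{3}$$

Convergence is R-quadratic throughout this class if and only if $q\geqslant2^{2\tau+1}$. The class contains the equations, with a phase condition, of all nondegenerate analytic Diophantine KAM tori of exact symplectic maps that are homotopic to the zero section. It also contains a problem on which the iterations of Moser and of Ulm and Hald diverge from points arbitrarily close to the solution.

The difficulty is that $D_k$ is a polynomial of degree about $q^k$ in noncommuting operators, and that these are not self-adjoint in the analytic norms. The obvious bound for $D_k$ is therefore doubly exponential. Lemmas 1–3 replace it by $4q^k$. We borrow the exponential weights of Combes and Thomas [9], a contour estimate of the kind used for Ritt operators [10], and Moser's device of interpolating between two norms [11].

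**Notation.** Let each of the complex spaces $H_1,H_2$ be an orthogonal sum of subspaces $H^\nu$, $\nu\in\mathbb Z^d$. The model is the Fourier decomposition of $L^2(\mathbb T^d)$, $\mathbb T=\mathbb R/2\pi\mathbb Z$; finite-dimensional components are placed in $H^0$. Put $|\nu|=\sum|\nu_i|$, and $|y|=\max|y_i|$ for $y\in\mathbb R^d$.

For $v=\sum v^\nu$ let $v_y=\sum e^{-\nu\cdot y}v^\nu$; in the model this is $v(\theta+iy)$. For a bounded operator $T$ with blocks $T^{\nu\nu'}$, let $T_y$ have the blocks $e^{-(\nu-\nu')\cdot y}T^{\nu\nu'}$. Define the possibly infinite norms

$$\|v\|_r=\sup_{|y|\leqslant r}\|v_y\|,\qquad \|T\|_r=\sup_{|y|\leqslant r}\|T_y\|.$$

When they are finite, $(Tv)_y=T_yv_y$, $(ST)_y=S_yT_y$ and $(T^*)_y=(T_{-y})^*$. If $\Pi_N$ is the projector onto the components with $|\nu|>N$, then

$$\|\Pi_Nv\|\leqslant2^{d/2}e^{-rN}\|v\|_r,\qquad \|v\|_{tr}\leqslant\|v\|^{1-t}\|v\|_r^t\quad(0\leqslant t\leqslant1), \tag{4}$$

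the second by Hölder's inequality. Further, put

$$\varphi_n(t)=\sum_{i=0}^{n-1}(1-t)^i=\frac{1-(1-t)^n}{t},\qquad \Phi_M(D)=\varphi_q(DM)D.$$

Thus (2) reads $D_{k+1}=\Phi_{M_{k+1}}(D_k)$. Since $\varphi_n(t)\varphi_{n'}(t\varphi_n(t))=\varphi_{nn'}(t)$, the $j$-th iterate of $\Phi_M$ is

$$\Phi_M^j(D)=\varphi_{q^j}(DM)D. \tag{5}$$

Three auxiliary results precede the theorems.

**Lemma 1.** *Let $T$ be an operator between Hilbert spaces, $\|T\|\leqslant1$, $S=T^*T$, $n\geqslant1$, and*

$$\Psi(Z,W)=\varphi_n(S)^{-1/2}\,\varphi_n(ZT^*WT)Z\,\varphi_n(S)^{-1/2}.$$

*Then $\Psi(I,I)=I$. There is an absolute constant $L_0\geqslant1$ such that*

$$\|\Psi(Z,W)-\Psi(Z',W')\|\leqslant L_0(\|Z-Z'\|+\|W-W'\|) \tag{6}$$

*for all operators $Z,Z',W,W'$ within distance $1/60$ of the identity.*

Proof. The first assertion is evident. Since $\Psi$ is a polynomial, (6) will follow from Cauchy's inequality along complex lines if we bound $\Psi$ by an absolute constant for $\|Z-I\|,\|W-I\|\leqslant1/30$.

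Let $A=ZT^*WT$ and $\Sigma=\{z:0<|z|<3/2,\ |\arg z|<\pi/6\}$. For $z\notin\Sigma$, $z\ne0$, we have $|t-z|\geqslant(t+|z|)/5$ for all $t\in[0,1]$. Put $N_z=(S+|z|)^{1/2}$ and write

$$Z^{-1}(A-z)=(S-z)+T^*(W-I)T-z(Z^{-1}-I).$$

Multiply on both sides by $N_z^{-1}$. The first term on the right then has an inverse of norm at most $5$, and the other two together have norm at most $1/10$. Hence $A-z$ is invertible and

$$\|N_z(A-z)^{-1}ZN_z\|\leqslant10 .$$

In particular the spectrum of $A$ lies in $\Sigma\cup\{0\}$. With $Y=(S+1/n)^{1/2}$ we obtain

$$\|Y(A-z)^{-1}ZY\|\leqslant20\qquad(z\notin\Sigma,\ |z|\geqslant1/(2n)). \tag{7}$$

Let $\Gamma$ be the boundary of $\Sigma\cup\{|z|<1/(2n)\}$. The function

$$\psi(z)=\varphi_n(z)-\frac1{z+1/n}=\frac1z\Big(\frac1{1+nz}-(1-z)^n\Big)$$

is holomorphic on and inside $\Gamma$. On $\overline\Sigma$ we have $|1-z|\leqslant e^{-|z|/9}$ and $|1+nz|\geqslant n|z|$, while on the small arc $|\psi|\leqslant8n$. Thus $|\psi(z)|\leqslant10/(n|z|^2)$ on $\Gamma$, and $\int_\Gamma|\psi|\,|dz|$ is bounded independently of $n$. Now

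$$\varphi_n(A)=(A+1/n)^{-1}-\frac1{2\pi i}\int_\Gamma\psi(z)(A-z)^{-1}dz,$$

so (7) bounds $\|Y\varphi_n(A)ZY\|$ by an absolute constant. Finally, $(1-t)^n\leqslant1/(1+nt)$ gives $1/\varphi_n(t)\leqslant t+1/n$ on $[0,1]$. The same constant therefore bounds $\Psi$. ∎

The next lemma says that the recurrence withstands arbitrary errors of small sum, however singular the operator may be. We fix $\beta=1/(60L_0)$.

**Lemma 2.** *Let $\|J\|\leqslant1$, $G_j=\varphi_{q^j}(J^*J)$, and*

$$X_j=\Phi_{J^*WJ}(X_{j-1})+E_j\quad(1\leqslant j\leqslant k), \tag{8}$$

$$\|X_0-I\|+\|W-I\|+\sum_{j=1}^k\|E_j\|\leqslant\beta. \tag{9}$$

*Then for $0\leqslant j\leqslant k$*

$$\|G_j^{-1/2}X_jG_j^{-1/2}-I\|\leqslant1/60,\qquad \|X_j\|\leqslant2q^j. \tag{10}$$

Proof. We have $I\leqslant G_j\leqslant q^jI$, so it suffices to prove the first inequality. Put $Z_j=G_j^{-1/2}X_jG_j^{-1/2}$ and, for $i\geqslant j$,

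$$\Psi_{ji}(Z)=G_i^{-1/2}\,\Phi_{J^*WJ}^{\,i-j}(G_j^{1/2}ZG_j^{1/2})\,G_i^{-1/2}.$$

Take $T=JG_j^{1/2}$ and $n=q^{i-j}$. Then $S=T^*T=I-(I-J^*J)^{q^j}\leqslant I$ and $G_i=G_j\varphi_n(S)$. By (5), $\Psi_{ji}(Z)$ is the operator $\Psi(Z,W)$ of Lemma 1.

Let $\beta_j$ be the left side of (9) with the sum stopped at $j$. We claim that

$$\|\Psi_{ji}(Z_j)-I\|\leqslant L_0\beta_j\quad\text{for all }i\geqslant j. \tag{11}$$

For $j=0$ this is (6). Suppose it holds for some $j<k$, and let $Z'=\Psi_{j,j+1}(Z_j)$. Then $\|Z_{j+1}-Z'\|\leqslant\|E_{j+1}\|$, so both $Z'$ and $Z_{j+1}$ are within $L_0\beta_{j+1}\leqslant1/60$ of $I$. For $i\geqslant j+1$ we have $\Psi_{j+1,i}(Z')=\Psi_{ji}(Z_j)$, and (6) gives (11) for $j+1$. Taking $i=j$ in (11) proves (10). ∎

We shall impose two conditions on a bounded operator $J:H_1\to H_2$, with constants $K\geqslant1$, $0<\rho\leqslant1$, $\gamma>0$, $\tau\geqslant0$:

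$$J_y=P(y)\,J\,Q(y),\qquad \|P(y)-I\|,\ \|Q(y)-I\|\leqslant K|y|\qquad(|y|\leqslant\rho), \tag{12}$$

$$\|Jv\|\geqslant\gamma N^{-\tau}\|v\|\qquad\text{whenever }N\geqslant1,\ \Pi_Nv=0. \tag{13}$$

Here $P(y),Q(y)$ are some bounded operators. Condition (12) holds, for small $\rho$, when analytic changes of frame reduce $J$ to constant coefficients. Condition (13) allows a loss of $\tau$ derivatives.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$, $q$ and the constants in the hypotheses. The number $p>1$ is given by (3).

**Lemma 3.** *Let $J$ satisfy (12), (13), let $B=J^*J$, $\|B\|\leqslant1/2$, and put $\rho_0=\min\{\rho,\beta/(12K)\}$. Let $\rho_0/2\leqslant r\leqslant\rho_0$ and*

$$D_0=I,\qquad D_j=\Phi_B(D_{j-1})+E_j\quad(1\leqslant j\leqslant k),\qquad \sum_{j=1}^k\|E_j\|_r\leqslant\beta/4 .$$

1) *Then $\|D_j\|_r\leqslant4q^j$ for $j\leqslant k$.*

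2) *Let, in addition, $\|E_j\|\leqslant\eta_j$, where $0<\eta_j\leqslant1/4$ and $4\eta_j^2\leqslant\eta_{j+1}$ for all $j\geqslant0$. Then*

$$\|(I-D_kB)v\|\leqslant C^{k^2+1}\exp(-cp^k)\|v\|_r+C^{k+1}\eta_k\|v\|. \tag{14}$$

Proof. 1) Fix $|y|\leqslant r$. By (12),

$$B_y=Q(-y)^*J^*WJ\,Q(y),\qquad W=P(-y)^*P(y).$$

Hence $X_j=Q(y)(D_j)_yQ(-y)^*$ satisfies (8), with errors of norm at most $2\|E_j\|_r$. Also $\|X_0-I\|$ and $\|W-I\|$ are at most $\beta/4$. Lemma 2 gives $\|X_j\|\leqslant2q^j$, and so $\|(D_j)_y\|\leqslant4q^j$.

2) We compare the recurrence with one from which the remote small divisors have been removed. Put

$$N=p^k,\qquad \tilde B=B+\tfrac12\Pi_N,\qquad \tilde D_0=I,\qquad \tilde D_j=\Phi_{\tilde B}(\tilde D_{j-1})+E_j .$$

Applying (13) to $v-\Pi_Nv$ gives $\|v\|\leqslant CN^\tau(\|Jv\|+\|\Pi_Nv\|)$. Therefore $\lambda I\leqslant\tilde B\leqslant I$ with $\lambda=c_1N^{-2\tau}$, $0<c_1\leqslant1$. Since $q\geqslant p^{2\tau+1}$, we have $q^k\lambda\geqslant c_1p^k$.

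Let $u_j=\|I-\tilde B^{1/2}\tilde D_j\tilde B^{1/2}\|$. Lemma 2, with $\tilde B^{1/2}$ in place of $J$ and $W=I$, gives

$$\|\tilde D_j\|\leqslant2q^j,\qquad u_j\leqslant(1-\lambda)^{q^j}+1/60,$$

and the recurrence gives $u_{j+1}\leqslant u_j^q+\eta_{j+1}$. Let $i$ be the least integer with $q^i\lambda\geqslant2$. If $i\leqslant k$, then $u_i\leqslant1/4$, and

$$2u_j\leqslant\max\{2^{-q^{j-i}},\,4\eta_j\}\qquad(i\leqslant j\leqslant k).$$

This follows by induction from $2u_{j+1}\leqslant\max\{(2u_j)^q,4\eta_{j+1}\}$ and $(4\eta_j)^q\leqslant4\eta_{j+1}$. Here $q^{k-i}\geqslant c_1p^k/(2q)$. If $i>k$, then $p^k\leqslant2/c_1$ and $u_k\leqslant2$. In both cases

$$\|I-\tilde D_k\tilde B\|\leqslant\lambda^{-1/2}u_k\leqslant C^{k+1}\big(\exp(-cp^k)+\eta_k\big). \tag{15}$$

For the comparison write $|T|=\sup\{\|Tv\|:\|v\|_r\leqslant1\}$, so that $|STU|\leqslant\|S\|\,|T|\,\|U\|_r$. By (4), $|B-\tilde B|\leqslant Ce^{-rN}$. The expression $\Phi_B(D)$ is a fixed linear combination of products $DBD\cdots BD$. To each product apply

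$$a_1\cdots a_n-\tilde a_1\cdots\tilde a_n=\sum_i\tilde a_1\cdots\tilde a_{i-1}(a_i-\tilde a_i)a_{i+1}\cdots a_n ,$$

estimating the left factors in $\|\cdot\|$ and the right factors in $\|\cdot\|_r$ by part 1). The errors $E_j$ cancel, and we get

$$|D_j-\tilde D_j|\leqslant C^j\big(|D_{j-1}-\tilde D_{j-1}|+e^{-rN}\big).$$

Consequently $|D_kB-\tilde D_k\tilde B|\leqslant C^{k^2+1}e^{-rN}$. Together with (15) this proves (14). ∎

**1.** We come to the convergence theorem. Conditions (12) and (13) are imposed at the single point $x^*$; the operators $F'(x_k)$ need not be invertible in any sense.

**Theorem 1.** *Let $F(x^*)=0$, $J=F'(x^*)$, and let the following conditions hold.*

1° *For some $\mu\geqslant0$, whenever $0\leqslant r<r+s\leqslant\rho$ and $\delta:=Ks^{-\mu}\|x-x^*\|_{r+s}\leqslant1$, the vector $F(x)$ and the bounded operator $F'(x)$ are defined, and*

$$\|F'(x)-J\|_r\leqslant\delta,\qquad \|F(x)-J(x-x^*)\|_r\leqslant\delta\|x-x^*\|_{r+s}.$$

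2° *$J$ satisfies (12) and (13).*

3° *$D_0=hI$ with $h>0$, $h\|J\|^2\leqslant1/2$, and $0\leqslant\alpha_k\leqslant m\|F(x_k)\|$.*

*Then there are positive $\varepsilon,\rho',c$, depending only on $d,q,K,\rho,\gamma,\tau,\mu,h,m$, such that for $\|x_0-x^*\|_\rho\leqslant\varepsilon$ the process (1)–(2) is well defined and*

$$\|x_k-x^*\|_{\rho'}\leqslant\exp(-cp^k),\qquad p=\min\{2,q^{1/(2\tau+1)}\}.$$

*In particular, the convergence is R-quadratic for $q\geqslant2^{2\tau+1}$.*

Proof. Replacing $F,\alpha_k,D_k$ by $\sqrt hF,\ h\alpha_k,\ D_k/h$ leaves the $x_k$ unchanged, so we may take $h=1$. Put

$$B=J^*J,\qquad e_j=x_j-x^*,\qquad g_j=[F'(x_j)]^*F(x_j)-Be_j,$$

and $E_j=\Phi_{M_j}(D_{j-1})-\Phi_B(D_{j-1})$ for $j\geqslant1$. Then the $D_j$ obey the recurrence of Lemma 3, and

$$e_{j+1}=(I-D_jB)e_j-D_jg_j. \tag{16}$$

If 1° applies to $x_j$ with some $r,s,\delta$, then $\|e_j\|_{r+s}\leqslant\delta$. Hence $\alpha_j\leqslant C\delta$ and $\|M_j-B\|_r\leqslant C\delta$. It follows that

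$$\|g_j\|_r\leqslant C\delta\|e_j\|_{r+s},\qquad \|E_j\|_r\leqslant C^{j+1}\delta, \tag{17}$$

the second estimate under the proviso $\|D_{j-1}\|_r\leqslant4q^{j-1}$.

Let $c_0$ be the constant $c$ of (14), and let $\kappa=\min\{1,c_0/4\}$. With a large number $R\geqslant3$, on which no constant $C$ will depend, set

$$a_j=R^{-j-2}\exp(-\kappa p^j),\qquad r_j=\rho_0\Big(\frac12+\frac1{j+2}\Big),\qquad s_j=\frac{r_j-r_{j+1}}2,\qquad b_j=a_j^{s_j/\rho_0}.$$

Here $s_j/\rho_0=1/(2(j+2)(j+3))$. Since $1<p\leqslant2$, we have for each fixed $C$

$$a_j^2\leqslant R^{-j-1}a_{j+1},\qquad \sum_{j\geqslant0}C^{j+1}b_j\to0\quad(R\to\infty), \tag{18}$$

the limit by dominated convergence. We prove by induction that

$$\|e_j\|\leqslant a_j,\qquad \|e_j\|_{r_j}\leqslant1. \tag{19}$$

For $j=0$ this holds if $\varepsilon\leqslant a_0$. Assume it for all $j\leqslant k$. Each requirement placed on $R$ below is independent of $k$.

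*The strong norm.* By (4) and (19), $\|e_j\|_{r_j-s_j}\leqslant b_j$. Use 1° with $r=r_{j+1}$ and $s=s_j$. Then $\delta\leqslant C^{j+1}b_j$, which is at most $1$ for large $R$. Applying (17), (18) and part 1) of Lemma 3 for $j=1,\ldots,k$ in turn, we obtain, for large $R$,

$$\|E_j\|_{r_{j+1}}\leqslant C^{j+1}b_j,\qquad \sum_{i=1}^j\|E_i\|_{r_{j+1}}\leqslant\beta/4,\qquad \|D_j\|_{r_{j+1}}\leqslant4q^j. \tag{20}$$

Now (16) and (17) give

$$\|e_{j+1}\|_{r_{j+1}}\leqslant C^{j+1}\|e_j\|_{r_j-s_j}\qquad(j\leqslant k). \tag{21}$$

The right side is at most $C^{j+1}b_j\leqslant1$ for large $R$. This proves the second inequality of (19) for $k+1$.

*The weak norm.* For $j\leqslant k$ use 1° with $r=0$ and $s=r_j/\ln(1/a_j)$. By (4), $\|e_j\|_s\leqslant3a_j$. Also $\ln(1/a_j)\leqslant2^{j+2}\ln R$. Thus $\delta\leqslant C^{j+1}(\ln R)^\mu a_j$, which is at most $1$ for large $R$. By (17) there is a constant $C_1\geqslant1$ such that

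$$\|E_j\|\leqslant\eta_j,\qquad \|g_j\|\leqslant\eta_ja_j,\qquad\text{where }\ \eta_j:=C_1^{j+1}(\ln R)^\mu a_j.$$

By (18), for large $R$ we have $\eta_j\leqslant1/4$ and $4\eta_j^2\leqslant\eta_{j+1}$ for all $j$. In view of (20), part 2) of Lemma 3 applies with $r=r_{k+1}$, and (16) yields

$$\|e_{k+1}\|\leqslant C^{k^2+1}\exp(-c_0p^k)+C^{k+1}(\ln R)^\mu a_k^2. \tag{22}$$

By (18), the last term is at most $a_{k+1}/2$ for large $R$. We now fix $R$.

Since $a_{k+1}\geqslant R^{-k-3}\exp(-c_0p^k/2)$, there is $k_0$ such that the first term of (22) is at most $a_{k+1}/2$ for $k\geqslant k_0$. For $k<k_0$ we use (21) instead. It gives $\|e_{k+1}\|\leqslant C^{(k+1)(k+2)/2}\varepsilon$, and we choose $\varepsilon$ so that this is at most $a_{k+1}$ for all $k<k_0$. The induction is complete.

Finally, $r_k\geqslant\rho_0/2$, so (4) and (19) give $\|e_k\|_{\rho_0/4}\leqslant a_k^{1/2}\leqslant\exp(-\kappa p^k/2)$. ∎

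**Note 1.** The proof uses $M_k$ only through the bound for $M_k-B$. The theorem therefore remains true if $\alpha_kI$ is replaced by any operator $\Delta_k$ with $\|\Delta_k\|_\rho\leqslant m\|F(x_k)\|$, which need be neither positive nor self-adjoint. This is a precise form, for the present class, of the insensitivity to perturbations emphasized in [1].

**2.** We next show that the dependence on $q$ and $\tau$ cannot be improved.

**Theorem 2.** *Let $F(x)=J(x-x^*)$, where the bounded operator $J$ maps each $H_1^\nu$ into $H_2^\nu$. Suppose there are unit vectors $v_i\in H_1^{\nu_i}$, $i=1,2,\ldots$, with distinct $\nu_i\neq0$ and $\|Jv_i\|\leqslant K|\nu_i|^{-\tau}$. Let 3° hold with $\alpha_k=0$. Then there are $x_0$ with $\|x_0-x^*\|_\rho$ arbitrarily small such that*

$$\|x_k-x^*\|\geqslant\exp\big(-Cq^{k/(2\tau+1)}\big)\quad\text{for infinitely many }k.$$

Proof. By (5), $I-D_kJ^*J=(I-hJ^*J)^{q^k}$. Hence $e_k=(I-hJ^*J)^ne_0$ with $n=(q^k-1)/(q-1)\leqslant q^k$. Take $e_0=\varepsilon\sum_i\exp(-2\rho|\nu_i|)v_i$. The subspaces $H_1^\nu$ are invariant under $J^*J$, and Jensen's inequality gives

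$$\|(I-hJ^*J)^nv_i\|\geqslant(1-h\|Jv_i\|^2)^n\geqslant\exp(-2hK^2q^k|\nu_i|^{-2\tau}).$$

For the largest $k$ with $q^k\leqslant|\nu_i|^{2\tau+1}$ we get $\|e_k\|\geqslant\varepsilon\exp(-(2\rho+2hK^2)|\nu_i|)$ and $|\nu_i|<q^{(k+1)/(2\tau+1)}$. It remains to let $i\to\infty$. ∎

Multiplication of the $\nu$-th Fourier coefficient by $(1+|\nu|)^{-\tau}$ satisfies the hypotheses of both theorems. Thus $q\geqslant2^{2\tau+1}$ is necessary and sufficient for R-quadratic convergence on the whole class. For $\tau=0$ this is the condition $q\geqslant2$ of Note 2 in [1].

**Note 2.** One cannot replace (1)–(2) in Theorem 1 by the classical iterations

$$x_{k+1}=x_k-A_kF(x_k),\qquad A_{k+1}=A_k(2I-F'(\xi_k)A_k),\qquad A_0=[F'(x_0)]^{-1},$$

where $\xi_k=x_k$ (Moser) or $\xi_k=x_{k+1}$ (Ulm, Hald). On $\mathbb C^2\oplus L^2(\mathbb T)$ let

$$F(a,b,w)=(a+b^2,\ b,\ Lw-aw),\qquad (Lw)(\theta)=w(\theta+\omega)-w(\theta)+\hat w_0,$$

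with $\omega/2\pi$ Diophantine. Conditions 1° and 2° hold at $x^*=0$, with $P(y)=Q(y)=I$.

Start from $(0,b,w)$, where $0<b<1$ and $w$ is analytic with no vanishing Fourier coefficient. Choose $\nu\neq0$ so that $\delta=e^{i\nu\omega}-1$ and $t=b^2/\delta$ satisfy $|t|>2$. The $\nu$-th coefficient $z_k$ of the third component forms, with the two scalars, a closed system. The first step gives $(b^2,0,tz_0)$, and the second coordinate then stays zero. In the other two coordinates,

$$A_0=\begin{pmatrix}1&0\\ z_0/\delta&1/\delta\end{pmatrix},\qquad A_0(2I-F'(x_1)A_0)=\begin{pmatrix}1&0\\ 2tz_0/\delta&(1+t)/\delta\end{pmatrix}.$$

In both methods the first coordinate vanishes from the second step on. For $k\geqslant2$ we find

$$z_2=t(t-1)z_0,\quad z_{k+1}=(-t)^{2^{k-2}}z_k\qquad\text{(Moser)},$$

$$z_2=t^2(t-2)z_0,\quad z_{k+1}=t^{2^{k-1}}z_k\qquad\text{(Ulm, Hald)}.$$

Both sequences diverge, however small $b$ and $w$ are.

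**3.** We now verify the hypotheses for invariant tori. Let $f$ be a real analytic map from an open part of $\mathbb T^d\times\mathbb R^{l-d}$ into this manifold, lifted so that $f(z)-z$ is periodic in the first $d$ variables. Let $\omega\in\mathbb R^d$. Write a torus as $u(\theta)=(\theta,0)+x(\theta)$, and let $\langle x\rangle$ be the mean value of the first $d$ components of $x$. Put

$$F(x)=\big(f(u(\cdot))-u(\cdot+\omega),\ \langle x\rangle\big),\qquad H_1=L^2(\mathbb T^d;\mathbb C^l),\quad H_2=H_1\oplus\mathbb C^d. \tag{23}$$

The phase condition $\langle x\rangle=0$ only fixes the origin of $\theta$.

**Theorem 3.** *Let $x^*$ be a real analytic zero of (23), and $u^*$ the corresponding torus. Suppose that for an analytic invertible matrix function $V$ on $\mathbb T^d$ and a constant matrix $\Lambda$*

$$Df(u^*(\theta))V(\theta)=V(\theta+\omega)\Lambda,$$

$$\|(\Lambda-e^{i\nu\cdot\omega})^{-1}\|\leqslant K|\nu|^\tau\quad(\nu\ne0),\qquad \dim\ker(\Lambda-I)=d. \tag{24}$$

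*Then 1° and 2° hold with this $\tau$, for every sufficiently small $\rho$ and suitable other constants. Hence, under 3°, the conclusion of Theorem 1 is valid for (23).*

Proof. The maximum of $|x-x^*|$ on the strip $|\operatorname{Im}\theta|\leqslant r$ is at most $Cs^{-d}\|x-x^*\|_{r+s}$. So for small $\rho$ Taylor's formula for $f$ gives 1° with $\mu=d$.

Let $V^+=V(\cdot+\omega)$ and $Lw=\Lambda w-w(\cdot+\omega)$. The operator $V_y$ is multiplication by $V(\theta+iy)$, and

$$J(Vw)=(V^+Lw,\ \langle Vw\rangle),\qquad J_y(V_yw)=(V_y^+Lw,\ \langle V_yw\rangle).$$

Further, $\langle V_yw\rangle-\langle Vw\rangle=g_y(Lw)$, where $g_y(z)$ consists of the first $d$ components of

$$\sum_{\nu\ne0}(e^{\nu\cdot y}-1)\,\hat V_{-\nu}\,(\Lambda-e^{i\nu\cdot\omega})^{-1}\hat z_\nu .$$

The $\hat V_\nu$ decay exponentially, so $\|g_y\|\leqslant C|y|$ for small $y$. Therefore (12) holds with

$$Q(y)=VV_y^{-1},\qquad P(y)(z,\xi)=\big(V_y^+(V^+)^{-1}z,\ \xi+g_y((V^+)^{-1}z)\big).$$

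It remains to prove (13). Differentiating the invariance equation shows that $w=V^{-1}Du^*\xi$ solves $Lw=0$ for each $\xi\in\mathbb C^d$. By (24) such a $w$ is a constant vector in $\ker(\Lambda-I)$, and $\langle Vw\rangle=\xi$. By the dimension condition these vectors exhaust the kernel. Hence the map $w\mapsto((\Lambda-I)w,\langle Vw\rangle)$ is injective on constants.

For arbitrary $w$, (24) gives $\|w-\hat w_0\|_{H^{-\tau}}\leqslant C\|Lw\|$ in the Sobolev norm. The injectivity just proved then gives

$$|\hat w_0|\leqslant C\big(\|Lw\|+|\langle Vw\rangle|+|\langle V(w-\hat w_0)\rangle|\big)\leqslant C\|J(Vw)\|.$$

Multiplication by $V$ is bounded in $H^{-\tau}$, so $\|v\|_{H^{-\tau}}\leqslant C\|Jv\|$ for all $v$. This implies (13). ∎

**Note 3.** Let $|e^{i\nu\cdot\omega}-1|\geqslant\gamma|\nu|^{-\sigma}$ for $\nu\ne0$. Theorem 3 covers the two classical cases.

1) If $l=d$ and the analytic diffeomorphism $u^*$ conjugates $f$ to the rotation by $\omega$, take $V=Du^*$, $\Lambda=I$, $\tau=\sigma$. By the Herman–Yoccoz theorem [12], such a conjugacy exists for every orientation-preserving analytic circle diffeomorphism with Diophantine rotation number.

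2) Let $l=2d$, let $f$ be exact symplectic, and let $u^*$ be an analytic embedding. The torus is then Lagrangian. As shown in [8], $Du^*$ can be completed to an analytic frame in which $Df(u^*(\theta))$ becomes $\begin{pmatrix}I&S(\theta)\\0&I\end{pmatrix}$. The torus is called nondegenerate if the mean $\bar S$ is invertible. Solve $Z(\theta+\omega)-Z(\theta)=S(\theta)-\bar S$ and multiply the frame on the right by $\begin{pmatrix}I&Z\\0&I\end{pmatrix}$. This replaces $S$ by $\bar S$, and for a nondegenerate torus (24) holds with $\tau=2\sigma$.

Neither case requires $f$ to be close to an integrable map. The frame $V$ is used only in the proof, never by the method.

**Note 4.** Let $d=1$ and let $\omega/2\pi$ be badly approximable, for instance the golden mean, so that $\sigma=1$. Then R-quadratic convergence holds for $q\geqslant8$ in case 1) and for $q\geqslant32$ in case 2).

Both numbers are exact. Indeed, for $f(\theta)=\theta+\omega$ and for $f(\theta,\zeta)=(\theta+\zeta,\zeta)$ the operator (23) is affine with constant coefficients. By Dirichlet's theorem, $\delta=e^{i\nu\omega}-1$ satisfies $|\delta|\leqslant2\pi/|\nu|$ infinitely often. Theorem 2 applies to the vectors $e^{i\nu\theta}$ with $\tau=1$, and to the normalized vectors $(1,\delta)e^{i\nu\theta}$ with $\tau=2$.

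For $q=2^j$, formula (2) amounts to $j$ Schulz corrections $D\mapsto D(2I-M_{k+1}D)$. So three corrections per step for circle maps, and five for invariant curves, are necessary and sufficient to guarantee the quadratic rate.

**4. Conclusion.** For analytic problems satisfying (12) and (13), the methods (1)–(2) converge locally and superlinearly in the R-sense for every $q\geqslant2$, although the derivative may have a non-closed range. The loss of $\tau$ derivatives is paid for by the order of the recurrence, and the quadratic rate is guaranteed exactly when $q\geqslant2^{2\tau+1}$. In particular, nondegenerate analytic Diophantine KAM tori can be approximated at Newton's rate without a single division by a small divisor.

The existence of the solution is assumed here and, for tori, is supplied by KAM theory. The results concern exact operations in function spaces. Discretization, rounding errors, finite smoothness and derivatives that violate (12) have not been treated.

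## SUMMARY

An inversion-free Levenberg–Marquardt-type method, with a recurrence of fixed order $q$ for the approximate inverse, is applied to analytic equations whose derivative at a given solution is reducible and injective with a loss of $\tau$ derivatives. From starting points close to the solution in an analytic norm, it converges with R-order at least $\min\{2,q^{1/(2\tau+1)}\}$. The threshold $q=2^{2\tau+1}$ for R-quadratic convergence on this class is exact. The result applies to analytic circle diffeomorphisms with Diophantine rotation number and to nondegenerate analytic Diophantine KAM tori of exact symplectic maps. An example in the same class shows that the iterations of Moser and of Ulm and Hald can diverge.
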